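# Asymptotically Fast Universal Equivariance with Spin-Weighted Signal Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation-equivariant networks usually gain expressivity through tensor products. For features of band limit $L$, which have $O(L^2)$ coefficients, Xie et al. (2026) compute the full Clebsch-Gordan tensor product in $O(L^4\log^2L)$ time, close to its output size. We show that universality does not require this cost. We construct a continuous invariant encoder that separates **all** rotation orbits, and a continuous equivariant decoder that reaches every output allowed by symmetry. Both take $L^{2+o(1)}$ operations in exact arithmetic, and this exponent is optimal. With an unconstrained map between them, they approximate every continuous equivariant map. The main step assigns to every nonconstant signal at most 44 weighted axes that rotate with it and vary continuously. We find them by lowering the band limit with spin-weighted signal products and then merging the resulting features. This reduces $SO(3)$-equivariance to $SO(2)$-equivariance for arbitrary features.

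## 1 Introduction

The Clebsch-Gordan tensor product (CGTP) is the most general bilinear interaction between irreducible representations (irreps), and it is a major cost in equivariant networks. The Gaunt product of Luo et al. (2024) is cheaper, but Xie et al. (2025) showed that it has fewer free parameters and misses antisymmetric paths. Xie et al. (2026) recovered those paths with tensor-valued signals and obtained a nearly optimal algorithm for the full CGTP. Related constructions are due to Heyraud et al. (2026), Bochkarev et al. (2026) and, with spin-weighted harmonics, Liang et al. (2026).

These works study the expressivity of one bilinear layer. We ask the corresponding question for a whole model. How much computation must be spent on symmetry if the model is to be continuous, exactly equivariant, and universal? At a minimum, it must distinguish any two inputs that are not rotations of each other.

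One line of work uses the bispectrum, which determines signals only under nondegeneracy assumptions (Kakarala, 2012; Bendory et al., 2025). On pure degree-3 signals it vanishes, although their orbit space has dimension four. Mathe et al. (2026) select a small set of coefficients and conjecture that it separates generic spherical signals.

A second line separates all orbits of an $N$-dimensional input using $\Theta(N)$ generic invariants or max filters (Dym & Gortler, 2025; Cahill et al., 2025). Each of these reads the entire input, so evaluating them one by one costs $\Omega(N^2)=\Omega(L^4)$.

A third line rotates the input into a preferred frame. A single frame cannot in general be chosen continuously, which leads to weighted families of frames (Pozdnyakov & Ceriotti, 2023; Dym et al., 2024). When an edge direction is supplied, Passaro & Zitnick (2023) align with it and are left with an $SO(2)$ problem. General features come with no such direction.

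Our contributions are:

- A continuous invariant that separates all orbits of band-limited spherical signals in almost linear time. We know of no earlier construction that is even subquadratic.
- An equivariant decoder with the same runtime, giving a universal architecture.
- A continuous reduction from $SO(3)$ to $SO(2)$ with at most 44 axes, for every band limit and channel count.

Section 2 states the main theorem. Section 3 lowers the band limit, Section 4 extracts the axes, and Section 5 handles rotations about them. Section 6 derives universality. Full proofs are in Appendix B.

## 2 Analyzing encoders and decoders

Let $G=SO(3)$ and let $V_\ell$ be the real spherical harmonics of degree $\ell$. For $L\ge2$ and $C$ channels, put

$$X=(V_0\oplus\dots\oplus V_L)^C,\qquad N=\dim X=C(L+1)^2.$$

An input is *constant* if all its components of positive degree vanish. Write $G_x$ for the stabilizer of $x$ and $X^{G_x}$ for the subspace it fixes. Every equivariant map $X\to X$ sends $x$ into $X^{G_x}$.

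**Definition 2.1 (Complete encoder).** A continuous map $F:X\to\mathbb R^M$ is a complete encoder if $F(x)=F(x')$ holds exactly when $x'\in Gx$.

**Definition 2.2 (Complete decoder).** A continuous map $D:X\times\mathbb R^M\to X$ is a complete decoder if $D(gx,p)=gD(x,p)$ and, for every $x$, the map $D(x,\cdot)$ is linear with image $X^{G_x}$.

We count exact real arithmetic operations, comparisons, square roots and index operations. Constants depending only on $L$ and $C$ are precomputed. Each evaluation also finds the roots of at most seven polynomials of degree at most 12, which we count as constant work. The notation $\tilde O$ hides powers of $\log N$.

**Theorem 2.3 (Main theorem).** *There are a complete encoder $F$ and a complete decoder $D$, with $M=O(N\log L)$, each computable in*

$$N\,2^{O(\sqrt{\log L})}+\tilde O(N)=N^{1+o(1)}$$

*operations. Given $F(x)$, a rotated copy of $x$ can be recovered in $\tilde O(N)$ operations.*

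There is no randomness and no excluded set of inputs. The exponent is optimal, since an encoder must read every coordinate to distinguish $0$ from all other inputs, and a decoder must write $N$ numbers.

## 3 Lowering the Band Limit

We want to read axes from features of low degree, but the input may have none. We create them by multiplying signals and applying a low-pass filter, as in a scattering cascade (Mallat, 2012). We must ensure that directional information survives on every input, while the total size grows only slightly.

### 3.1 Spin-weighted signals

Regard signals as functions on $G$, rotated by left translation. Let $R_1,R_2,R_3$ be the left-invariant vector fields, with $[R_1,R_2]=R_3$ and cyclically. They commute with rotations of the signal. Set

$$R_\pm=R_1\pm iR_2,\qquad \Delta=R_1^2+R_2^2+R_3^2.$$

A function $u$ has *degree* $\ell$ if $\Delta u=-\ell(\ell+1)u$, and *spin weight* $s$ if $R_3u=-isu$ (Newman & Penrose, 1966). Ordinary spherical signals have spin weight zero. We use three standard facts.

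- The functions of degree $\ell$ and spin weight $s$ form one copy of $V_\ell\otimes\mathbb C$ if $|s|\le\ell$, and are zero otherwise.
- $R_\pm$ changes the spin weight by $\pm1$, and $R_+^s$ is injective on $V_\ell$ for $s\le\ell$.
- Under multiplication, spin weights add and degrees obey the triangle condition.

Let $\Pi_b$ denote projection onto degrees at most $b$.

### 3.2 A nonvanishing theorem

**Theorem 3.1.** *Let $K,b$ be positive integers with $2K\le b\le L/2$ and $Kb>16L$. Let $f$ be a nonzero real spherical signal with mean zero and band limit $L$. Then at least one of*

$$\Pi_{2b}f,\qquad \Pi_{2b}\big(f\cdot R_+^s\Delta^rf\big)\quad(s,r\ge0,\ \ s+2r\le6K)\tag{1}$$

*is nonconstant.*

*Proof sketch.* Otherwise, integration by parts shows that orthonormal combinations of derivatives of $f$ remain orthogonal after multiplication by arbitrary functions of degree at most $b$. This produces more independent signals than the available degrees can hold. The count is modeled on the quantum Hamming bound (Ekert & Macchiavello, 1996). See Appendix B.1. ∎

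Each function in (1) can be stored equivariantly as two real channels. Taking $b\approx16L/K$ replaces one channel by $O(K^2)$ channels of band limit $O(L/K)$. The total size grows by a constant factor **independent of $K$**.

The products in (1) are the spin-weighted counterparts of the $(0,s,s)$ irrep signal tensor products of Xie et al. (2026). Their CGTP algorithm needs only spin 1, whereas our construction lets the spin grow with $L$.

## 4 A Few Axes Are Enough

### 4.1 Merging features

Iterating Theorem 3.1 gives a long list of features of bounded degree, not all zero. Adding them may cause cancellation, and selecting the largest is discontinuous. A nonlinear map avoids both problems. Put

$$W=V_2^{\oplus4}\oplus V_4^{\oplus2}\oplus V_6.$$

**Lemma 4.1.** *For every finite-dimensional real representation $U$ of $G$ with no nonzero fixed vector, there is an equivariant polynomial map $\mu_U:U\to W$ that vanishes only at the origin.*

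*Proof sketch.* A point with a nontrivial stabilizer obtains axes from that stabilizer. For the other points, we use that squaring a traceless symmetric $3\times3$ matrix and removing the trace induces an equivariant map $S^4\to S^4$ of topological degree zero. See Appendix B.2. ∎

The underlying topology is classical. Such a map and its mapping telescope are the basis of the fixed-point-free $SO(3)$ action of Conner & Montgomery (1962). See also Oliver (1976), and Bartsch (1992) on the failure of Borsuk-Ulam theorems. We use the lemma for just two fixed representations, so that each application has constant cost.

**Theorem 4.2.** *There is an equivariant polynomial map $h:X\to W$ that vanishes exactly on constant inputs and takes $N2^{O(\sqrt{\log L})}$ operations to evaluate.*

*Proof sketch.* Apply Theorem 3.1 in $O(\sqrt{\log L})$ rounds, then merge the results in a binary tree using $\mu_{W\oplus W}$. See Appendix B.3. ∎

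### 4.2 Reduction to $SO(2)$

Identify $V_\ell\otimes\mathbb C$ with binary forms of degree $2\ell$, compatibly with the covering $SU(2)\to SO(3)$. A nonzero form has $2\ell$ roots in $\mathbb{CP}^1\cong S^2$, its Majorana points. Write $h=(h_1,\dots,h_7)$ with $h_\nu\in V_{\ell_\nu}$. Let $Z_\nu(x)$ be the multiset of roots of $h_\nu(x)$ when this form is nonzero. There are at most $4\cdot4+2\cdot8+12=44$ roots in total.

Represent each root by a unit vector $\xi\in\mathbb C^2$, and let $g_\xi\in SU(2)$ have first column $\xi$. Then $g_{g\xi}=gg_\xi$. Changing the phase of $\xi$ multiplies $g_\xi$ on the right by an element covering a rotation in $SO(2)$, the group of rotations about the $z$ axis.

**Corollary 4.3.** *Let $\Phi$ be a continuous $SO(2)$-equivariant map from $X$ to any representation of $G$. On nonconstant inputs,*

$$\tilde\Phi(x)=\sum_{\nu:\,h_\nu(x)\ne0}\frac{\|h_\nu(x)\|^2}{2\ell_\nu\|h(x)\|^2}\sum_{\xi\in Z_\nu(x)}g_\xi\,\Phi(g_\xi^{-1}x)$$

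*is continuous and $G$-equivariant. It equals $\Phi$ if $\Phi$ is already $G$-equivariant.*

*Proof.* Each summand is independent of the phase of $\xi$. The roots rotate with $x$, and the weights are invariant and sum to one. The unordered roots of a nonzero form vary continuously. As $h_\nu\to0$, the inner sum stays bounded while its weight tends to zero. ∎

## 5 From Axes to Complete Maps

### 5.1 Rotations about one axis

**Theorem 5.1.** *There are continuous maps $\gamma(x)$ and $e(x,y)$, for $x,y\in X$, with $O(N\log L)$ real coordinates and runtime $\tilde O(N)$, such that:*

1. *$\gamma(x)=\gamma(x')$ exactly when $x'\in SO(2)x$. A point of this orbit can be recovered from $\gamma(x)$ in $\tilde O(N)$ operations.*
2. *$e$ is linear in $y$ and invariant under the simultaneous action of $SO(2)$.*
3. *$e(x,\cdot)$ is injective on the vectors fixed by the $SO(2)$-stabilizer of $x$.*

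*Proof sketch.* From the nonzero coordinates we build a vector whose frequency is the greatest common divisor of theirs, and use it to demodulate the input. We make this continuous by averaging over level sets of the coordinate magnitudes, as in the Lovász (1983) extension. This avoids forming a monomial for each pair of coordinates, as Cahill et al. (2020) do for cyclic groups. See Appendix B.4. ∎

### 5.2 The encoder and decoder

Read a vector as the coefficient list of a polynomial in $\tau$. For each root $\xi$, this gives polynomials

$$\gamma_\xi=\gamma(g_\xi^{-1}x),\qquad e_\xi=e(g_\xi^{-1}x,\,g_\xi^{-1}y).$$

The encoder $F(x)$ consists of $\|x\|^2$, the channel means, and the coefficients of

$$\|h_\nu(x)\|^2\prod_{\xi\in Z_\nu(x)}(\lambda-\gamma_\xi)\in\mathbb R[\lambda,\tau],\qquad 1\le\nu\le7.\tag{2}$$

Let $E_x(y)$ consist of the channel means of $y$ and the coefficients of

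$$\|h_\nu(x)\|^2\sum_{\xi\in Z_\nu(x)}\gamma_\xi^{\,a}\,e_\xi,\qquad 1\le\nu\le7,\quad 0\le a<12.\tag{3}$$

Both expressions are defined as zero when $h_\nu(x)=0$, and we pad $F$ and $E_x$ to a common length $M$. The decoder is $D(x,p)=E_x^{\mathsf T}p$. Appendix B.5 shows that these maps satisfy Theorem 2.3.

## 6 Asymptotic runtimes and universality

Table 1 compares continuous invariants of one spherical signal.

| Invariant | Runtime | Separates all orbits |
|---|---|---|
| Power spectrum | $O(L^2)$ | No |
| Bispectrum through fast CGTP | $O(L^4\log^2L)$ | No |
| Generic invariants or max filters, evaluated separately | $\Omega(L^4)$ | Yes |
| Theorem 2.3 | $L^2\,2^{O(\sqrt{\log L})}$ | Yes |

*Table 1: Runtimes for one channel of band limit $L$.*

**Corollary 6.1 (Universality).**

1. *Every continuous invariant function on $X$ equals $\psi\circ F$ for a continuous $\psi$. If the function is computable in $T$ operations, then $\psi$ is computable on $F(X)$ in $T+\tilde O(N)$ operations.*
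2. *For every continuous equivariant $\Phi:X\to X$ and $\varepsilon>0$, there is a continuous $\psi:\mathbb R^M\to\mathbb R^M$ with*

$$\|D(x,\psi(F(x)))-\Phi(x)\|<\varepsilon\quad\text{for all }x\in X.$$

*Proof.* Since $F$ includes $\|x\|^2$, it is proper and embeds $X/G$ as a closed subset of $\mathbb R^M$. Tietze's theorem gives the first assertion. To evaluate $\psi$, recover an orbit representative and apply the given function.

For the second assertion, choose for each $x$ a vector $p_x$ with $D(x,p_x)=\Phi(x)$. The same $p_x$ has error below $\varepsilon$ on an invariant open neighborhood of $x$. A partition of unity on $X/G$ combines these choices into a continuous invariant function $p$. Linearity of $D(x,\cdot)$ preserves the error bound, and $p=\psi\circ F$ by the first assertion. ∎

Every choice of $\psi$ gives an exactly equivariant model. On compact sets, $\psi$ may be replaced by an ordinary multilayer perceptron.

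**Remark 6.2 (Reflections).** The results extend to $O(3)$ with arbitrary parity labels. Let $\sigma$ be inversion, and read $F^\pm=F(x)\pm F(\sigma x)$ and $E^\pm=E_x(y)\pm E_{\sigma x}(\sigma y)$ as polynomials. The invariant $(F^+,(F^-)^2)$ determines the unordered pair $\{F(x),F(\sigma x)\}$. The invariant map $y\mapsto(E^+,F^-E^-)$ determines $E_x(y)$ when $F^-\ne0$. When $F^-=0$, we have $\sigma x=gx$ for a rotation $g$. Any $y$ fixed by the $O(3)$-stabilizer then has $\sigma y=gy$, so $E^+=2E_x(y)$.

## 7 Limitations

Our bounds concern exact arithmetic. We prove continuity, but not differentiability or a useful condition number. The constants are very large. The two fixed maps from Lemma 4.1 are independent of $L$ and $C$, but we prove their existence without writing them down. The construction is therefore not a practical layer as it stands.

The runtime covers the encoder and decoder. The size of the unconstrained map between them depends on the target function. In particular, we do not accelerate the exact evaluation of a prescribed CGTP.

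## 8 Conclusion

Exact rotation symmetry can be imposed in almost linear time without losing continuity or universality. Spin-weighted products move directional information to low degrees, a fixed polynomial merges it into a few axes, and fast polynomial arithmetic handles rotations about those axes. It remains open whether the overhead can be made polylogarithmic, and whether the same runtime is compatible with polynomial bi-Lipschitz distortion.

## Appendix A: Runtime Analysis of the Primitives

**Polynomials.** Multiplication, division, Taylor shift, evaluation at $O(n)$ points and interpolation for polynomials of degree $n$ take $O(n\log^2n)$ operations (Bürgisser et al., 1997). So do inversion and exponentiation of power series to order $n$ (Brent & Kung, 1978).

**Transposition.** If a linear map is computed by $T$ additions and scalar multiplications, its transpose can be computed with $O(T+\text{input size}+\text{output size})$ such operations (Bürgisser et al., 1997, Chapter 13).

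**Spin-weighted products.** For polynomials satisfying a three-term recurrence, the discrete transform of size $n$ at arbitrary nodes takes $O(n\log^2n)$ operations (Driscoll et al., 1997), and hence so does its transpose. At fixed order and spin weight, the Wigner $d$-functions are a fixed factor times Jacobi polynomials in $\cos\theta$. Together with FFTs in longitude, this gives synthesis and analysis on a Gauss-Legendre grid in $O(L^2\log^2L)$ operations. A grid of size $O(L)\times O(L)$ computes each function in (1) exactly.

**Rotations.** Converting an irrep to a binary form rescales its complex harmonic coefficients. A rotation then substitutes two linear forms for the variables. Splitting the coefficients in half and recursing costs $O(\ell\log^2\ell)$, so rotating an element of $X$ costs $\tilde O(N)$.

## Appendix B: Proofs

### B.1 Proof of Theorem 3.1

Integrals are over $G$ with Haar probability measure. Suppose all functions in (1) are constant. Then $\Pi_{2b}f=0$, so the nonempty set $S$ of degrees occurring in $f$ lies in $(2b,L]$.

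Let $\mathcal U_n$ be the complex span of products of at most $n$ of the fields $R_i$. Let $\mathcal H$ be the span of all functions on $G$ with degrees in $[1,2b]$, of any spin weight. It is closed under conjugation and under each $R_i$.

**Step 1.** We claim that

$$\int c\,(Qf)(Q'f)=0\qquad(c\in\mathcal H,\ \ Q,Q'\in\mathcal U_{3K}).\tag{4}$$

By the commutation relations and $R_3f=0$, the space $\mathcal U_{6K}f$ is spanned by $R_+^pR_-^qf$ with $p+q\le6K$. The identity

$$R_+R_-=\Delta-R_3^2-iR_3$$

replaces an adjacent pair $R_+R_-$ by $\Delta$ plus a constant, since the pair acts on a function of definite spin weight. As $\Delta$ is central, $\mathcal U_{6K}f$ is spanned by $R_\pm^s\Delta^rf$ with $s+2r\le6K$. Because $f$ is real, the two signs give conjugate functions. Our assumption therefore yields

$$\int c\,f\,(Pf)=0\qquad(c\in\mathcal H,\ \ P\in\mathcal U_{6K}).$$

Moving $Q$ off $f$ in (4) by integration by parts, and applying the Leibniz rule, gives a sum of integrals of this form. This proves (4).

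**Step 2.** Put $k=\min(K,|S|)$. For fixed $0\le s<K$, the functions $R_+^s\Delta^rf$ with $0\le r<k$ are linearly independent. Indeed, $R_+^s$ kills no component of $f$, and the eigenvalues of $\Delta$ on these components are distinct.

Orthonormalize within each spin weight. This gives $Kk$ orthonormal functions $u_i\in\mathcal U_{3K}f$, with spin weights $0\le s_i<K$. Their conjugates also lie in $\mathcal U_{3K}f$. By (4),

$$\int c\,u_i\bar u_j=\delta_{ij}\int c$$

for every $c$ of band limit $2b$. Hence, for any functions $a_i$ of band limit $b$ and spin weight $-s_i$,

$$\Big\|\sum_i a_iu_i\Big\|^2=\sum_{i,j}\int a_i\bar a_j\,u_i\bar u_j=\sum_i\|a_i\|^2.$$

So the linear map $(a_i)\mapsto\sum_i a_iu_i$ is injective.

**Step 3.** Each $a_i$ ranges over a space of dimension $(b+1)^2-s_i^2\ge\frac34b^2$. The image consists of functions of spin weight zero whose degrees are within $b$ of $S$. Consequently,

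$$\tfrac34Kkb^2\le\min\big\{|S|(2b+1)(2L+2b+1),\ (L+b+1)^2\big\}\le\min\{12|S|bL,\ 4L^2\}.$$

If $k=|S|$, this gives $Kb\le16L$. If $k=K$, it gives $(Kb)^2\le\frac{16}3L^2$. Both contradict $Kb>16L$. ∎

### B.2 Proof of Lemma 4.1

Let $Y$ be the real projective space of $U$. It has no $G$-fixed point, because an invariant line would be a trivial representation. So each stabilizer is a proper closed subgroup of $SO(3)$, and belongs to one of the six classes below.

For an axis with unit vector $a$ and even $\ell$, write $P_\ell^a(\hat r)=P_\ell(a\cdot\hat r)\in V_\ell$, where $P_\ell$ is the Legendre polynomial.

| Class | Stabilizer | Assigned feature |
|---|---|---|
| 1 | Icosahedral | $\sum P_6^a$ over the six five-fold axes |
| 2 | Tetrahedral or octahedral | $\sum P_4^a$ over the three two-fold axes of its unique tetrahedral subgroup |
| 3 | $C_n$ or $D_n$ with $n\ge3$, $SO(2)$, $O(2)$ | $P_2^a$ for the common axis of its elements of order greater than 2 |
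| 4 | Klein four-group $D_2$ | $\sum P_4^a$ over its three axes |
| 5 | $C_2$ | $P_2^a$ for its axis |
| 6 | Trivial | Constructed below, in $V_2\oplus V_2$ |

The sums are nonzero: their values on one of their axes are $1+5P_6(1/\sqrt5)=66/25$ and $1+2P_4(0)=7/4$. Let $Y_j$ be the set of points of class $j$.

**Step 1: nontrivial stabilizers.** By the slice theorem (Bredon, 1972, Chapter II), a point near $y$ has the form $gy'$, where $g$ is near the identity and $G_{y'}\subseteq G_y$. A closed subgroup of a class-$j$ group has class at least $j$. Thus $Y_{\le j}=Y_1\cup\dots\cup Y_j$ is closed.

For $j\le5$, nested groups in class $j$ are assigned the same feature, and the assignment respects conjugation. The slice theorem therefore shows that the table defines a continuous equivariant map $\phi_j$ on $Y_j$. It is bounded and nowhere zero.

**Step 2: trivial stabilizers.** Identify $V_2$ with traceless symmetric $3\times3$ matrices, and let $\Sigma\cong S^4$ be its unit sphere. Define the equivariant map

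$$\kappa:\Sigma\to\Sigma,\qquad \kappa(Q)=\frac{Q^2-\frac13\operatorname{tr}(Q^2)I}{\|Q^2-\frac13\operatorname{tr}(Q^2)I\|}.$$

The denominator is nonzero, since three eigenvalues with the same nonzero absolute value cannot sum to zero. We have $\kappa(-Q)=\kappa(Q)$, and the antipodal map of $S^4$ has degree $-1$. So $\deg\kappa=0$, and $\kappa$ is null-homotopic by Hopf's theorem.

Let $\mathcal T$ be the mapping telescope of $\kappa$. It is formed from cylinders $\Sigma\times[0,1]$ indexed by $i\ge0$, with $(Q,1)$ in cylinder $i$ glued to $(\kappa(Q),0)$ in cylinder $i+1$. Its homotopy groups are direct limits under $\kappa_*=0$, so they all vanish. Send $(Q,t)$ in cylinder $i$ to

$$\big((1-t)Q,\ t\kappa(Q)\big)\quad(i\text{ even}),\qquad \big(t\kappa(Q),\ (1-t)Q\big)\quad(i\text{ odd}).$$

These formulas respect the gluing. They give a continuous, bounded, nowhere zero equivariant map $\mathcal T\to V_2\oplus V_2$.

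The group acts freely on the open set $Y_6$, so $Y_6\to Y_6/G$ is a principal bundle over a smooth manifold. Triangulate the base. Since the homotopy groups of $\mathcal T$ vanish, a section of the associated bundle with fiber $\mathcal T$ can be constructed one skeleton at a time. Such a section is an equivariant map $Y_6\to\mathcal T$. Composition gives the required $\phi_6$.

**Step 3: extension.** Fix an invariant metric on $Y$. Multiply $\phi_j$ by the distance to $Y_{\le j-1}$, or by 1 if that set is empty, and extend it by zero on $Y_{\le j-1}$. The result is continuous on the closed set $Y_{\le j}$ and nonzero on $Y_j$. Extend it to $Y$ by Tietze's theorem and average over $G$, which leaves its values on $Y_{\le j}$ unchanged.

Together, the six extensions give a nowhere zero equivariant map $Y\to W$. Pull it back to the unit sphere of $U$, and approximate it by a polynomial map to within half its minimum norm. Averaging over $G\times\{\pm1\}$ makes this polynomial equivariant and even without increasing the error. Finally, multiply its homogeneous parts by powers of $\|u\|^2$ so that they have one common positive degree. The resulting map $\mu_U$ vanishes only at $0$. ∎

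### B.3 Proof of Theorem 4.2

Put $K_0=2^{\lceil\sqrt{\log_2L}\rceil+7}$. While the current band limit $\Lambda$ exceeds $2^{14}$, set

$$K=\min(K_0,\lfloor\sqrt\Lambda\rfloor),\qquad b=\lfloor16\Lambda/K\rfloor+1.$$

Subtract the mean from each channel and replace the channel by the functions in (1). Since $128\le K\le\sqrt\Lambda$, we have $Kb>16\Lambda$ and $2K\le b\le17\Lambda/K\le\Lambda/2$. By Theorem 3.1, a nonconstant input remains nonconstant.

One round multiplies the total dimension by $O(K^2b^2/\Lambda^2)=O(1)$. By Appendix A, its cost is $O(K_0^2\log^2L)$ times the current dimension. The new band limit is at most $34\Lambda/K$.

A round with $K=K_0$ divides the band limit by at least $2^{\sqrt{\log_2L}}$, so there are $O(\sqrt{\log L})$ such rounds. The other rounds have $\Lambda<K_0^2$ and at least halve $\Lambda$, so there are also $O(\sqrt{\log L})$ of them. The final dimension and the total cost are thus $N2^{O(\sqrt{\log L})}$.

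Remove the mean of each final channel and apply $\mu_U$ with $U=V_1\oplus\dots\oplus V_{2^{14}}$. Combine the resulting elements of $W$ in a binary tree using $\mu_{W\oplus W}$. This takes constant work per channel, and the value at the root is nonzero whenever some leaf is nonzero. Call this value $h(x)$. Every step is polynomial and equivariant, and constant inputs give zero. ∎

### B.4 Proof of Theorem 5.1

Copy the coordinates of order zero of $x$ into $\gamma$, and those of $y$ into $e$. Arrange the remaining coordinates of $x$ as complex numbers $z_{m,c}$, where $1\le m\le L$ and $1\le c\le J=CL$, padding with zeros. Rotation by $\theta$ multiplies $z_{m,c}$ by $e^{im\theta}$, and we call $m$ its *frequency*. Arrange $y$ in the same way, and put $n=LJ\le N$.

**Step 1: a phase for each set.** Fix a balanced binary tree whose leaves are the $n$ coordinates. Let $A$ be a set of nonzero coordinates of $z$. Label a leaf in $A$ by $(m,z_{m,c}/|z_{m,c}|)$, and any other leaf by $(0,1)$. If two children have labels $(d_1,\beta_1)$ and $(d_2,\beta_2)$, label their parent by

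$$(d,\ \beta_1^{a_1}\beta_2^{a_2}),\qquad d=\gcd(d_1,d_2)=a_1d_1+a_2d_2.$$

Here $|a_1|,|a_2|\le L$ come from a fixed extended Euclidean algorithm, and $\gcd(0,0)=0$.

Write $(d(A),\beta(A))$ for the root label. Then $d(A)$ is the gcd of the frequencies in $A$, and $\beta(A)$ has modulus one and frequency $d(A)$. Adding a coordinate to $A$ changes only $O(\log n)$ labels.

**Step 2: continuous carriers.** Sort the magnitudes of the coordinates as $r_1\ge\dots\ge r_n\ge r_{n+1}=0$. When $r_j>r_{j+1}$, let $A_j$ be the set of the $j$ largest coordinates. For $1\le d\le L$, define

$$q_d(\tau)=\sum_{j:\ r_j>r_{j+1},\ d(A_j)=d}(r_j-r_{j+1})\,\beta(A_j)\,\tau^{j-1}.$$

Each coefficient is continuous in $z$. Where $r_j>r_{j+1}$, the set $A_j$ is locally constant and its coordinates are nonzero. Elsewhere, continuity follows because the coefficient has modulus at most $r_j-r_{j+1}$. The polynomial $q_d$ has frequency $d$.

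The sets $A_j$ are nested, so their gcds form a divisibility chain. Hence **each interval $[2^i,2^{i+1})$ contains at most one $d$ with $q_d\ne0$**. If $z\ne0$ and $d_*$ is the gcd of the frequencies in its support, then $q_{d_*}\ne0$. Inserting the coordinates in sorted order computes all nonzero $q_d$ in $\tilde O(N)$ operations.

**Step 3: demodulation.** Evaluate $q_d$ at $4n$ fixed distinct real points. Arrange the values as $\rho_{j,a}$, with $1\le j\le2J$ and $1\le a\le2L$. Define

$$e_d(z,y)_{j,a}=|\rho_{j,a}|\sum_{1\le k\le L/d}\Big(\sum_{c=1}^Jy_{kd,c}\,j^c\Big)\Big(a\,\frac{\bar\rho_{j,a}}{|\rho_{j,a}|}\Big)^k,\tag{5}$$

with value zero when $\rho_{j,a}=0$. This is continuous, linear in $y$, and invariant under simultaneous rotation. It depends on $z$ only through $q_d$. Two rounds of univariate multipoint evaluation compute it in $\tilde O(N)$ operations.

Suppose $q_d\ne0$. It has fewer than $n=LJ$ zeros, so at least $J$ rows contain at least $L$ nonzero entries each. In such a row, the evaluation points in (5) are nonzero and distinct, because their moduli are the distinct integers $a$. Interpolation recovers all the inner sums in that row. A second interpolation across these rows recovers every $y_{kd,c}$. Thus $e_d(z,\cdot)$ is injective on vectors whose frequencies are divisible by $d$, and it can be inverted there in $\tilde O(N)$ operations.

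**Step 4: the outputs.** For each dyadic interval, append to $e$ the sum of $e_d(z,y)$ over $d$ in that interval. Append to $\gamma$ all magnitudes $|z_{m,c}|$ and the corresponding sums of

$$\big(q_d\bar q_d,\ \ q_d'\bar q_d,\ \ e_d(z,z)\big).$$

Here the bar conjugates coefficients and the prime differentiates in $\tau$. Each sum has at most one nonzero term. This gives the stated size and runtime, the invariance of $\gamma$, and property 2.

If $z=0$, its stabilizer is all of $SO(2)$, and properties 1 and 3 are immediate. Otherwise, the stabilizer is cyclic of order $d_*$. It fixes exactly the vectors whose frequencies are divisible by $d_*$, so Step 3 proves property 3.

For property 1, the magnitudes reveal $d_*$. Put $q=q_{d_*}$. The products $q\bar q$ and $q'\bar q$ determine $q$ up to a factor of modulus one. Explicitly, if the lowest term of $q$ is $\alpha\tau^v$, then that of $q\bar q$ is $|\alpha|^2\tau^{2v}$, and

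$$q=\alpha\tau^v\exp\int_0^\tau\Big(\frac{q'\bar q}{q\bar q}(t)-\frac vt\Big)\,dt$$

as a formal power series. Every choice of the phase of $\alpha$ gives the carrier of some rotated copy $\tilde z$ of $z$. Since $e_{d_*}(\tilde z,\tilde z)=e_{d_*}(z,z)$, Step 3 recovers $\tilde z$. All of this takes $\tilde O(N)$ operations. ∎

### B.5 Proof of Theorem 2.3

By Theorem 5.1, $\gamma_\xi$ and $e_\xi$ do not depend on the phase of $\xi$. Expressions (2) and (3) are symmetric in the roots. The argument of Corollary 4.3 shows that they are continuous, including where $h_\nu=0$, and that

$$F(gx)=F(x),\qquad E_{gx}(gy)=E_x(y).\tag{6}$$

After computing $h$, they require a bounded number of rotations, calls to Theorem 5.1, and products of polynomials of degree $O(N\log L)$. This gives the size and runtime bounds for $F$ and $E_x$. All branching depends on $x$ alone, and every operation on $y$ is linear. Transposition therefore gives the same runtime for $D$.

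**The encoder is complete.** Suppose $F(x)=F(x')$. The leading coefficients in (2) give $\|h_\nu(x)\|=\|h_\nu(x')\|$ for every $\nu$. If these all vanish, both inputs are constant by Theorem 4.2, and their means agree.

Otherwise, unique factorization of a nonzero polynomial (2) gives roots $\xi,\xi'$ with $\gamma(g_\xi^{-1}x)=\gamma(g_{\xi'}^{-1}x')$. Theorem 5.1 then implies $x'\in Gx$.

**Recovery is fast.** Constant inputs are read from their means. Otherwise, take a nonzero polynomial (2) and compute its monic squarefree part in $\lambda$. Its $\lambda$-degree is at most 12, so this takes a bounded number of operations on polynomials in $\tau$ of degree $O(M)$.

By multipoint evaluation, find a real $\tau_0$ where the discriminant of the squarefree part is nonzero. Choose a root at $\tau_0$ and lift it by Newton iteration to precision $O(M)$ in $\tau-\tau_0$. This produces one of the polynomials $\gamma_\xi$. Theorem 5.1 recovers a rotated copy of $x$ from it. The total cost is $\tilde O(N)$.

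**The decoder is complete.** Equation (6) gives $D(gx,p)=gD(x,p)$, so the image of $E_x^{\mathsf T}$ lies in $X^{G_x}$. To prove equality, it suffices to show that $E_x$ is injective on $X^{G_x}$.

Let $y\in X^{G_x}$ satisfy $E_x(y)=0$. If $x$ is constant, then $y$ is constant with zero means, so $y=0$. Otherwise, choose $\nu$ with $h_\nu(x)\ne0$ and group its roots by the value of $\gamma_\xi$. There are at most 12 groups. By (3) and the Vandermonde determinant over $\mathbb R(\tau)$, the sum of $e_\xi$ over each group is zero.

If $\xi$ and $\xi'$ lie in one group, Theorem 5.1 lets us choose their phases so that $g_\xi^{-1}x=g_{\xi'}^{-1}x$. Then $g_{\xi'}g_\xi^{-1}$ fixes $x$, and hence fixes $y$. It follows that $e_\xi=e_{\xi'}$. Each group sum is thus a positive multiple of any one of its terms, so every $e_\xi$ vanishes.

Finally, $g_\xi^{-1}y$ is fixed by the $SO(2)$-stabilizer of $g_\xi^{-1}x$. Property 3 of Theorem 5.1 gives $y=0$. ∎
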